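\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\title{Query-Optimal Quantum Approximation of Normalized Schatten Norms\\ with Any Number of Clean Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized Schatten 2-norm is a basic measure of the distance between quantum operations. Chen, Miyahara, Bouchard and Roychowdhury estimate it, for a linear combination of unitaries, with precision $\epsilon$ from $O(\epsilon^{-4})$ samples. Amplitude estimation needs only $O(1/\epsilon)$ queries, but its number of clean qubits grows linearly with the system size $n$. We show that with $k$ clean qubits, all others being maximally mixed, the bounded-error query complexity is
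\[
\Theta\big(\epsilon^{-1}+2^{-k/2}\epsilon^{-2}\big)
\]
for every $k\ge1$. The upper bound holds for all $n$, and the lower bound for $2^n\ge\epsilon^{-2}$. Thus $2\log_2(1/\epsilon)\pm O(1)$ clean qubits are necessary and sufficient for Heisenberg scaling, \emph{however large the system is}. Half as many suffice when the norm is bounded away from zero, and also for the normalized trace of a unitary. In the sampling model of Chen et al., we further show that \emph{a single state of constant depth} gives any inverse-polynomial precision. We apply the results to higher Schatten norms and to the certification of learned circuits.
\end{abstract}

\section{Introduction}

Variational algorithms for compiling and learning quantum circuits must repeatedly compare a trial unitary with a target \cite{Khatri}. A natural measure for this comparison is the normalized Schatten 2-norm of their difference, which controls the fidelity of the two outputs on a typical input. Its square is a normalized trace. It is therefore accessible in the one clean qubit model, where every qubit but one starts maximally mixed \cite{KL,SJ,CM}.

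Chen, Miyahara, Bouchard and Roychowdhury \cite{CMBR} studied the norm $s=\norm{\tilde U}_{S_2}$ of a linear combination $\tilde U$ of constantly many $n$-qubit unitaries. Their main result \cite[Theorem 3]{CMBR} estimates $s$ within $\epsilon$, with failure probability $\delta$, from
\begin{equation}\label{eq:old}
O\big(\epsilon^{-2}\min\{\epsilon^{-2},s^{-2}\}\log(2/\delta)\big)
\end{equation}
states prepared in constant depth. The expectation value on each state is obtained by Hadamard tests and is treated as exact.

Better bounds follow from known methods at two extremes. For the difference of two unitaries, the outcome probability of one Hadamard test is proportional to $s^2$, so $O(\epsilon^{-2})$ queries suffice with one clean qubit. With $2n+O(1)$ clean qubits, amplitude estimation on a maximally entangled state takes $O(1/\epsilon)$ queries \cite{BHMT,Low,Wang}. A state design \cite{Shen,SHH} can replace the entangled state, but this still needs $n$ clean qubits, and the depth of these designs grows with $n$. Trace estimators with few clean qubits, including the recent one of Zhang and Shao \cite{ZS}, pay for $\epsilon^{-2}$ repetitions.

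On the negative side, one clean qubit gives no Grover speedup \cite{KL,SB,JM}. The trace-distance argument behind this fact loses a factor $2^k$ when there are $k$ clean qubits. Biham and Kenigsberg \cite{BK} analyzed Grover's algorithm on partly mixed registers. Girish \cite{Girish} bounded the Fourier growth of algorithms with $k$ clean qubits, with a factor $2^{k/2}$, and deduced a hierarchy for Forrelation. Ambainis, Gily\'en and Kokainis \cite{AGK} found tight trade-offs for amplitude estimation in terms of a different resource, the number of coherent queries.

Here we determine the cost of norm estimation across the whole range between the two extremes. With $k$ clean qubits, our algorithm (Theorem \ref{thm:main}) uses
\begin{equation}\label{eq:new}
O\left(\left(\frac1\epsilon+\frac{2^{-k/2}}{\epsilon^{3/2}\max\{s,\epsilon\}^{1/2}}+\frac{2^{-k}}{\epsilon^2}\right)\log\frac1\delta\right)
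\end{equation}
queries, counting every measurement shot. In the worst case this is $O((\epsilon^{-1}+2^{-k/2}\epsilon^{-2})\log(1/\delta))$. We prove that the worst-case bound is optimal jointly in $k$ and $\epsilon$, and also in $\delta$ at both ends of the range of $k$ (Theorem \ref{thm:lower}). Under the accounting of \cite{CMBR}, we reduce \eqref{eq:old} to $O((1+n^{-c}\epsilon^{-2})\log(1/\delta))$ for any fixed $c$, still in constant depth (Theorem \ref{thm:sample}).

Section \ref{sec:back} fixes the model. Section \ref{sec:samp} constructs sampling circuits with small variance, and Section \ref{sec:alg} builds the estimator from them. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:app} gives the applications.

\section{Background and Notations}\label{sec:back}

The \emph{register} consists of $n$ qubits, and $N=2^n$. For a square matrix $X$ of any size, $\tau(X)$ is its trace divided by its dimension. The normalized Schatten norms are $\norm{X}_{S_q}=\tau((X^\dagger X)^{q/2})^{1/q}$, and $\norm{X}_F$ is the unnormalized Frobenius norm. Depth refers to one- and two-qubit gates with arbitrary connectivity. Throughout, $0<\epsilon<1$, and failure probabilities are at most $1/3$.

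Following \cite{CMBR}, a \emph{mixed quantum operation} is a matrix
\[
\tilde U=\sum_{\kappa=1}^K\alpha_\kappa U_\kappa,\qquad \sum_\kappa|\alpha_\kappa|\le1,
\]
with known coefficients and unitaries $U_\kappa$ on the register. As there, $K$ is a constant, on which our upper bounds may depend. A \emph{query} applies one $U_\kappa$ or $U_\kappa^\dagger$, controlled by one qubit. We write
\[
A=\tilde U^\dagger\tilde U,\qquad p=\tau(A),\qquad s=\sqrt p=\norm{\tilde U}_{S_2}.
\]
Note that $0\le A\le I$.

\begin{definition}
A \textbf{run} prepares $k$ qubits in $\ket0$ and any number of maximally mixed qubits. It applies queries and input-independent unitaries, measures in the computational basis, and discards all qubits. A \textbf{$k$-clean procedure} is a finite decision tree whose internal nodes are runs and whose leaves carry outputs. Its query complexity is the largest number of queries on a path from the root to a leaf.
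\end{definition}

Coin tosses are runs without queries. Measurements inside a run are excluded, as usual, because they would purify the mixed qubits. We count \emph{every} pure qubit as clean. A pure register with one control qubit, as in \cite{CMBR}, therefore has $k=n+1$.

We use the linear combination of unitaries technique \cite{CW}. With $a=\lceil\log_2(K+2)\rceil+1$ ancillas, there is a unitary $W$ making $K$ queries such that
\[
\bra{0^a}W\ket{0^a}=\tilde U .
\]
To construct it, prepare an index with amplitude $\sqrt{|\alpha_\kappa|}e^{i\arg\alpha_\kappa}$ on $\kappa$ and the remaining amplitude on $0$. Apply $U_\kappa$ when the index is $\kappa$, computing and uncomputing this condition in the last ancilla. Then undo the preparation of a state with amplitude $\sqrt{|\alpha_\kappa|}$ on $\kappa$ and the remaining amplitude on $K+1$. We let $P$ be the projector onto ancilla state $\ket{0^a}$.

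We also use the median trick. If a real estimate is accurate with probability at least $3/4$, then the median of $O(\log(1/\delta))$ independent copies is accurate with probability at least $1-\delta$.

\section{Efficient Sampling Circuits with Small Variance}\label{sec:samp}

The sampling circuit of \cite{CMBR} is designed to have the correct mean. We also require a small variance, and we allow part of the input to be mixed.

\begin{definition}\label{def:sampler}
Let $S$ be a random query-free unitary on a set of qubits containing the register. Suppose $m$ of these qubits are clean, and let $\iota=\ket{0^m}\otimes I$ embed the others. We call $S$ an \textbf{$M$-sampler} if, for every $0\le A\le I$ on the register, the matrix $B=\iota^\dagger S^\dagger AS\iota$ satisfies:
\begin{enumerate}
\item[(i)] $\E f(B)$ is a multiple of the identity for every polynomial $f$;
\item[(ii)] $\E\,\tau(B)=\tau(A)$ and $\E\,\tau\big((B-\tau(A)I)^2\big)\le\tau(A)/M$.
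\end{enumerate}
\end{definition}

Say that a Pauli string $\sigma$ on the register \emph{survives} a unitary $C$ if $\iota^\dagger C^\dagger\sigma C\iota\ne0$.

\begin{lemma}\label{lem:pauli}
Let $C$ be a random unitary that each Pauli string $\sigma\ne I$ survives with probability at most $1/M$. Let $\rho$ and $\rho'$ be independent uniform Pauli strings on the register and on the mixed qubits, respectively. Then $S=\rho C\rho'$ is an $M$-sampler.
\end{lemma}

\begin{proof}
The string $\rho'$ conjugates $f(B)$, and averaging over Pauli conjugations gives (i). Expand $A=\tau(A)I+\sum_{\sigma\ne I}A_\sigma\sigma$. Then $\sum A_\sigma^2\le\tau(A^2)\le\tau(A)$. Conjugation by $\rho$ multiplies the terms of the sum by signs that have mean zero and are pairwise uncorrelated. Hence $\E B=\tau(A)I$ and
\[
\E\,\tau\big((B-\tau(A)I)^2\big)=\sum_{\sigma\ne I}A_\sigma^2\,\E\,\tau\big((\iota^\dagger C^\dagger\sigma C\iota)^2\big)\le\frac{\tau(A)}M.\qedhere
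\]
\end{proof}

\begin{lemma}\label{lem:samplers}
The following samplers exist.
\begin{enumerate}
\item[(a)] For a mixed register and $m\ge0$ further clean qubits, a $2^m$-sampler of depth $O(1+m\log(2n))$.
\item[(b)] For $m\le n$ clean qubits inside the register and no further qubits, a $2^m$-sampler.
\item[(c)] For a clean register, a fixed integer $c\ge1$ and $n\ge n_0(c)$, an $n^c$-sampler with no further qubits whose depth depends only on $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We bound the survival probability of a string $\sigma\ne I$ and apply Lemma \ref{lem:pauli}.

(a) Put each clean qubit in $\ket+$ and let it control an independent uniform Pauli string on the register. Then $\sigma$ survives exactly when it commutes with all $m$ strings, which has probability $2^{-m}$. A controlled Pauli string has depth $O(\log(2n))$, since one-qubit gates and a CNOT tree conjugate any nonidentity string to a single $\sigma_z$.

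(b) Let $C$ be a uniform Clifford unitary. Up to sign, $C^\dagger\sigma C$ is a uniform nonidentity string. Survival requires its letters on the clean qubits to be $I$ or $\sigma_z$. This has probability $(2^m4^{n-m}-1)/(4^n-1)\le2^{-m}$.

(c) Choose $\ell=\ell(c)$ so that $\sum_{w=1}^{c+1}\binom{\ell'}{w}3^w<2^{\ell'}$ for all $\ell'\ge\ell$. The calculation in (b) and a union bound (the Gilbert--Varshamov argument) give a stabilizer state on $\ell'$ qubits in which all strings of weight $1,\dots,c+1$ have expectation zero. Fix block sizes in $[\ell,2\ell]$ summing to $n$, and assign the qubits to blocks by a uniform permutation. Let $C$ prepare such a state on each block and then apply an independent uniform one-qubit Clifford gate to every qubit. The depth depends only on $c$.

Let $\sigma$ have weight $w\ge1$, and fix one qubit of its support. Survival requires $c+1$ other support qubits to lie in the same block. This has probability at most $(2\ell w/n)^{c+1}$.

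For a second bound, condition on the blocks. At least $w/(2\ell)$ of them meet the support. The Clifford gates make the letters on the support independent and uniform in $\{\sigma_x,\sigma_y,\sigma_z\}$. In a block meeting the support, fix all these letters but one. At most one choice of the last letter gives a nonzero expectation, since two such strings would multiply to a stabilizer of weight one. So $\sigma$ survives with probability at most $3^{-w/(2\ell)}$.

Use the first bound for $w\le2\ell c\log_3n$ and the second otherwise. For large $n$, both are at most $n^{-c}$.
\end{proof}

Part (c) already improves \eqref{eq:old} in the setting of \cite{CMBR}, where a sample is the exact value $\bra{0^n}S^\dagger AS\ket{0^n}$. Unlike the circuit used there, ours contains two-qubit gates and uses $O(n\log n)$ random bits in place of one real angle.

\begin{theorem}\label{thm:sample}
Fix an integer $c\ge1$. With sampling circuits of depth $O_c(1)$, the norm $\norm{\tilde U}_{S_2}$ can be estimated within $\epsilon$, with probability at least $1-\delta$, from
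\[
O_c\big((1+n^{-c}\epsilon^{-2})\log(1/\delta)\big)
\]
samples. One sample suffices if $n\ge n_0(c)$ and $\epsilon^2\delta\ge n^{-c}$.
\end{theorem}

\begin{proof}
Use Lemma \ref{lem:samplers}(c), or, if $n<n_0(c)$, the $1$-sampler obtained from $C=I$. Let $\hat p$ be the mean of $t$ samples. If $s=0$, then $\hat p=0$. Otherwise $|\sqrt{\hat p}-s|\le|\hat p-p|/s$, so $\E(\sqrt{\hat p}-s)^2\le1/(Mt)$. Markov's inequality with $t=1$ gives the second claim. Taking $t=\lceil4/(M\epsilon^2)\rceil$ and using the median trick gives the first.
\end{proof}

\section{Quantum Approximation of Normalized Schatten 2-norms with $k$ Clean Qubits}\label{sec:alg}

From now on no expectation value is treated as exact. We begin with one clean qubit, using a circuit of the type introduced by Fujii et al.\ \cite{Fujii}.

\begin{lemma}\label{lem:one}
A $1$-clean procedure estimates $s$ within $\epsilon$, with probability at least $1-\delta$, using $O(\epsilon^{-2}\log(1/\delta))$ queries. It reads only the clean qubit.
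\end{lemma}

\begin{proof}
Leave the register and the $a$ ancillas mixed, and put $Q=W^\dagger PW$. With the clean qubit as the second factor, define
\[
F_1=(I-P)\otimes I+P\otimes\sigma_x,\qquad F_2=(I-Q)\otimes I+Q\otimes\sigma_z.
\]
The circuit $F_1F_2F_1$ makes $2K$ queries, and $\bra1F_1F_2F_1\ket0=-2(I-P)QP$. Its output bit $y$ therefore satisfies
\[
\E y=4\tau\big(PQP-(PQP)^2\big)=2^{2-a}\big(p-\tau(A^2)\big).
\]
An independent run for $\tilde U/\sqrt2$ gives a bit $y'$ with $\E y'=2^{2-a}(p/2-\tau(A^2)/4)$. Hence $2^{a-2}(4y'-y)$ has mean $p$ and variance at most $9\cdot2^{a-2}p$. Average $O(\epsilon^{-2})$ copies, replace a negative average by zero, and finish as in Theorem \ref{thm:sample}.
\end{proof}

With more clean qubits, the eigenvalues of $B$ concentrate around $p$, and we would like to run amplitude estimation on them. There are two obstacles. A phase register would use up clean qubits that the sampler needs. Without one, each run sees a different eigenvalue, and a nonlinear response to that eigenvalue creates a bias. We remove the bias by an exact identity whose correction terms are cheap to measure.

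Fix an $M$-sampler with $m$ clean qubits, and a guess $b\in[0,1]$ for $p$. Define
\[
X_0=I-2B,\quad X_{j+1}=2X_j^2-I,\qquad x_0=1-2b,\quad x_{j+1}=2x_j^2-1,
\]
so that $-I\le X_j\le I$ and $|x_j|\le1$. Put
\[
D_j=\tfrac12(X_j-x_jI),\qquad \mu_j=\E\,\tau(D_j),\qquad v_j=\E\,\tau(D_j^2).
\]

The next lemma combines several known devices. They are Chebyshev polynomials from reflections \cite{BHMT,GSLW}, conversion of an amplitude into a phase \cite{GAW,OWY}, fresh randomness at each step of a product \cite{Campbell}, and simulation of a projector by averaging \cite{SJ}.

\begin{lemma}\label{lem:exp}
With $m+a+2$ clean qubits, only one of which is read, one can sample:
\begin{enumerate}
\item[(a)] a bit with mean $v_j$, using $O(2^j)$ queries;
\item[(b)] for any integer $r\ge1$, signs with means $\operatorname{Re}z_j^r$ and $\operatorname{Im}z_j^r$, where $z_j=1-v_j+i\mu_j$, using $O(2^jr)$ queries.
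\end{enumerate}
\end{lemma}

\begin{proof}
Let $\iota_0$ be the isometry that initializes the $m$ clean qubits of the sampler and the $a$ ancillas, and let $Z_0=2\iota_0\iota_0^\dagger-I$. Define Hermitian unitaries
\[
R_0=S^\dagger W^\dagger(I-2P)WS,\qquad R_{j+1}=R_jZ_0R_j.
\]
Then $\iota_0^\dagger R_0\iota_0=X_0$, and $R_j^2=I$ gives $\iota_0^\dagger R_j\iota_0=X_j$ by induction. Each $R_j$ is a query-free reflection conjugated by a circuit with $2^jK$ queries. So any unitary function of $R_j$, with any controls, costs $2^{j+1}K$ queries.

Let $O_j=-x_j\sigma_z+\sqrt{1-x_j^2}\,\sigma_x$ act on one of the ancillas. Add a clean qubit and put
\[
\Gamma_j=\ket+\bra+\otimes R_j+\ket-\bra-\otimes O_j,\qquad \iota_1=\ket0\otimes\iota_0,\qquad \Pi=\iota_1\iota_1^\dagger.
\]
Then $\Gamma_j$ is a Hermitian unitary and $\iota_1^\dagger\Gamma_j\iota_1=D_j$. The last clean qubit is the readout.

For (a), apply $\Gamma_j$ and flip the readout conditioned on $\Pi$. It flips with probability $\E\,\tau(D_j^2)$.

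For (b), let $Z=2\Pi-I$ and $G=e^{i\pi\Gamma_j/4}=(I+i\Gamma_j)/\sqrt2$. Since $G^2=i\Gamma_j$,
\[
\iota_1^\dagger GZG\iota_1=(I+iD_j)^2-iD_j=I+iD_j-D_j^2 .
\]
By Definition \ref{def:sampler}(i), the expectation of this matrix is $z_jI$. Let one step be $Z^\beta GZG$, with a fresh draw of $S$ and an independent uniform bit $\beta$. Because $\E Z^\beta=\Pi$, we have $\E[Z^\beta GZG]\iota_1=z_j\iota_1$. A product $F$ of $r$ independent steps thus satisfies $\E\,\tau(\iota_1^\dagger F\iota_1)=z_j^r$. The two Hadamard tests of $F$, controlled by the readout, give the required signs.
\end{proof}

These two experiments suffice to halve the error of the guess.

\begin{lemma}\label{lem:refine}
Let $b\in[0,1]$ and $\eta\in(0,1]$ satisfy $|b-p|\le\eta$, and put $u=\min\{1,b+\eta\}$. The experiments of Lemma \ref{lem:exp} give an estimate $\hat p$ with $\PP(|\hat p-p|>\eta/2)\le1/4$, using
\[
O\left(\frac{\sqrt u}\eta+\sqrt{\frac u{M\eta^3}}+\frac u{M\eta^2}\right)
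\]
queries.
\end{lemma}

\begin{proof}
Let $L=2^J$ be the largest power of two not exceeding
\[
\max\Big\{1,\ \min\big\{u^{-1/2},\sqrt{M\eta/u}\big\}\Big\}.
\]
Since $b,\eta,p\le u\le1$, we have $L^2b\le1$ and $L^2\eta\le1$. Put $v=\eta^2+u/M$.

\emph{An exact identity.} We have $D_0=bI-B$, so $\mu_0=b-p$ and $v_0\le v$. Moreover
\[
D_{j+1}=2(X_j+x_jI)D_j=4x_jD_j+4D_j^2 .
\]
The first form gives $D_{j+1}^2\le16D_j^2$. Taking traces and expectations,
\begin{equation}\label{eq:rec}
v_j\le16^jv,\qquad \mu_{j+1}=4x_j\mu_j+4v_j .
\end{equation}
From $1-x_{j+1}\le4(1-x_j)$ we get $\sum_{j<J}(1-x_j)\le\frac23L^2b\le\frac23$. Hence $x_0\cdots x_{j-1}\ge1/3$ for $j\le J$. The known weights $w_j=(4^jx_0\cdots x_{j-1})^{-1}$ therefore satisfy $0<w_j\le3\cdot4^{-j}$. Multiplying the recurrence in \eqref{eq:rec} by $w_{j+1}$ and summing gives
\begin{equation}\label{eq:id}
p=b-w_J\mu_J+4\sum_{j<J}w_{j+1}v_j .
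\end{equation}
We obtain $\hat p$ by inserting independent estimates of $\mu_J$ and of the $v_j$. Let $C_0=1440$.

\emph{The correction terms.} Estimate $v_j$ by the mean of $t_j=\lceil C_0(J-j)^2v/\eta^2\rceil$ bits from Lemma \ref{lem:exp}(a). The resulting estimate of the last term in \eqref{eq:id} is unbiased, with variance at most
\[
\sum_{j<J}9\cdot16^{-j}\,\frac{16^jv}{t_j}\le\frac{18\eta^2}{C_0}.
\]
Since $v\ge\eta^2$, this takes $O(\sum_j2^jt_j)=O(Lv/\eta^2)$ queries.

\emph{The main term.} By \eqref{eq:rec},
\[
|\mu_J|\le4^J\eta+\sum_{j<J}4^{J-j}16^jv\le L^2\eta+L^4v/3 .
\]
So $z=z_J$ satisfies $|z-1|\le\lambda:=L^2\eta+2L^4v$. Take $r=\max\{1,\lfloor1/(8\lambda)\rfloor\}$, and note that
\begin{equation}\label{eq:r}
\frac1{16\lambda}\le r\le\frac1{L^2\eta}.
\end{equation}
From $t=\lceil C_0/(rL^2\eta)^2\rceil$ pairs of signs in Lemma \ref{lem:exp}(b), we obtain $\hat y\in\mathbb C$ with $\E|\hat y-z^r|^2\le2/t$.

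If $r=1$, put $\hat z=\hat y$. If $r\ge2$, then $r\lambda\le1/8$. In that case $|z^r-1|\le e^{1/8}-1<1/2$ and $r|\arg z|\le1/4$, so $z$ is the principal $r$th root of $z^r$. Project $\hat y$ onto the disc $|y-1|\le1/2$, and let $\hat z$ be the principal $r$th root of the result. The projection does not increase the distance to $z^r$, and the derivative of the root has modulus at most $2/r$ on the disc.

In both cases $\E|\hat z-z|^2\le8/(r^2t)$. Estimating $\mu_J$ by $\operatorname{Im}\hat z$, we get
\[
w_J^2\,\E(\operatorname{Im}\hat z-\mu_J)^2\le\frac{72}{L^4r^2t}\le\frac{72\eta^2}{C_0}.
\]
By \eqref{eq:r}, the number of queries is
\[
O(Lrt)=O\left(Lr+\frac1{rL^3\eta^2}\right)=O\left(\frac1{L\eta}+\frac{Lv}{\eta^2}\right).
\]

\emph{Conclusion.} The two errors are independent and one of them has mean zero. So $\E(\hat p-p)^2\le90\eta^2/C_0=\eta^2/16$, and Markov's inequality gives the claimed accuracy. Since $L\le1/(L\eta)$, the total cost is
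\[
O\left(\frac1{L\eta}+\frac{Lu}{M\eta^2}\right).
\]
It remains to insert $1/L\le2\max\{\sqrt u,\sqrt{u/(M\eta)}\}$ and $L\le1+\sqrt{M\eta/u}$.
\end{proof}

We now iterate the lemma. As in robust phase estimation \cite{KLY}, the cheap early stages receive smaller failure probabilities, which avoids an extra logarithmic factor.

\begin{algorithm}[Norm estimation by successive refinement]\label{alg}
Set $b_0=0$. For $i=0,1,2,\dots$:
\begin{enumerate}
\item Put $\eta_i=2^{-i}$, $u_i=\min\{1,b_i+\eta_i\}$ and $\epsilon_i=\eta_i/\sqrt{u_i}$.
\item If $\epsilon_i\le\epsilon/2$, output $\sqrt{b_i}$ and stop.
\item Apply Lemma \ref{lem:refine} to $(b_i,\eta_i)$, using the median trick to reduce its failure probability to $\delta_i=\delta\epsilon/(12\epsilon_i)$. Let $b_{i+1}$ be the result, clipped to $[0,1]$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $n,k\ge1$, there is a $k$-clean procedure with query complexity
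\[
O\left(\left(\frac1\epsilon+\frac{2^{-k/2}}{\epsilon^2}\right)\log\frac1\delta\right)
\]
that has the following guarantee for every mixed quantum operation $\tilde U$. With probability at least $1-\delta$, its output is within $\epsilon$ of $s=\norm{\tilde U}_{S_2}$ and its number of queries is bounded by \eqref{eq:new}. It reads one qubit per run and needs no prior knowledge of $s$.
\end{theorem}

\begin{proof}
If $k<a+2$, then $k=O(1)$ and Lemma \ref{lem:one} applies. Otherwise run Algorithm \ref{alg} with the sampler of Lemma \ref{lem:samplers}(a) and $m=k-a-2$, so that $M=\Theta(2^k)$. The algorithm always stops, because $\epsilon_i\le\sqrt{\eta_i}$.

Call stage $i$ \emph{good} if $|b_i-p|\le\eta_i$. Stage $0$ is good. If the last stage is good, then $u_i\le2\max\{b_i,\eta_i\}$ gives
\[
|\sqrt{b_i}-s|\le\frac{\eta_i}{\sqrt{\max\{b_i,\eta_i\}}}\le\sqrt2\,\epsilon_i<\epsilon .
\]

Define the deterministic numbers $e_i=\eta_i/\sqrt{\max\{p,\eta_i\}}$. They satisfy $e_{i+1}\le e_i/\sqrt2$ and $\eta_i=e_i\max\{s,e_i\}$. At a good stage,
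\[
\max\{p,\eta_i\}\le u_i\le3\max\{p,\eta_i\},\qquad\text{so}\qquad e_i/\sqrt3\le\epsilon_i\le e_i .
\]
A good stage therefore reaches step 3 only if $e_i>\epsilon/2$. The probability that some stage is not good is at most
\[
\sum_{i:\,e_i>\epsilon/2}\frac{\sqrt3\,\delta\epsilon}{12e_i}\le\frac{\sqrt3\,\delta}{12}\cdot\frac2{1-2^{-1/2}}<\delta .
\]

At a good stage, one application of Lemma \ref{lem:refine} costs $O(\mathcal Q(e_i))$ queries, where
\[
\mathcal Q(e)=\frac1e+\frac1{\sqrt{Me^3\max\{s,e\}}}+\frac1{Me^2}.
\]
The function $e\mathcal Q(e)$ is nonincreasing, and $\mathcal Q(\epsilon/2)\le4\mathcal Q(\epsilon)$. If all stages are good, the total cost is thus at most a constant times
\[
\mathcal Q(\epsilon)\sum_{i:\,e_i>\epsilon/2}\frac\epsilon{e_i}\log\frac{12e_i}{\delta\epsilon}=O\big(\mathcal Q(\epsilon)\log(1/\delta)\big).
\]
This is \eqref{eq:new}. Finally, $\mathcal Q(\epsilon)\le\epsilon^{-1}+2M^{-1/2}\epsilon^{-2}$ for every $s$. Aborting before the corresponding budget is exceeded gives the worst-case bound, and does not affect executions in which all stages are good.
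\end{proof}

The procedure uses $n+k+O(1)$ qubits, and its number of other gates per query is polynomial in $n$ and $k$. If $k\le n+1$, sampler (b) reduces the width to $n+O(1)$. In particular, the qubits used in \cite{CMBR}, together with $O(1)$ mixed qubits, achieve $O(\epsilon^{-1}\log(1/\delta))$ queries whenever $\epsilon\ge2^{-n/2}$.

\section{From Low-Rank Perturbations to Matching Lower Bounds}\label{sec:lower}

The lower bounds already hold for $\tilde U=(I-U)/2$ with a single unknown unitary $U$. Let $g\le N$ be a power of two, and let $\Lambda_1,\dots,\Lambda_g$ be orthogonal projectors of rank $N/g$ that sum to $I$.

Consider a run on a space of dimension $d$, and put $d_0=d/2^k$. At any time its state is $\Psi\Psi^\dagger/d_0$, where the $d\times d_0$ isometry $\Psi$ is the circuit so far applied to $\ket{0^k}\otimes I$. The probability of outcome $y$ is the squared norm of row $y$ of the final $\Psi$, divided by $d_0$. A query to $U=I+(\zeta-1)\Lambda_j$, with $|\zeta|=1$, acts as $I+(\zeta^{\pm1}-1)\hat\Lambda_j$. Here $\hat\Lambda_j=\ket1\bra1\otimes\Lambda_j\otimes I$ has rank at most $d/g$.

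The first lemma is a hybrid argument \cite{BBBV}, carried along a decision tree as in \cite{AGK}. The clean qubits enter only one of the two factors in a Cauchy--Schwarz inequality, which is why the loss is $2^{k/2}$ and not $2^k$.

\begin{lemma}\label{lem:hybrid}
Suppose a $k$-clean procedure with query complexity $T$ accepts $U=I$ with probability at least $2/3$, and accepts each $U=I-2\Lambda_j$ with probability at most $1/3$. Then $T\ge\frac1{40}\max\{\sqrt g,\,2^{-k/2}g\}$.
\end{lemma}

\begin{proof}
Call $I$ input $0$, and $I-2\Lambda_j$ input $j$. Let $\PP_j(h)$ be the probability of reaching node $h$ on input $j$, and let $\Psi^j_{h,i}$ be the isometry just before query $i$ of that node. Put
\[
\omega^j_{h,i}=\norm{\hat\Lambda_j\Psi^0_{h,i}}_F^2/d_0,\qquad \gamma=\min\{1,2^k/g\}.
\]
Then $\sum_j\omega^j_{h,i}\le1$. Since $\Psi\Psi^\dagger\le I$, the rank bound gives $\norm{\hat\Lambda_j\Psi^j_{h,i}}_F^2/d_0\le\gamma$.

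In run $h$, the overlap $\Tr(\Psi^{0\dagger}\Psi^j)/d_0$ starts at $1$, and query $i$ changes it by at most $2(\gamma\omega^j_{h,i})^{1/2}$. By Cauchy--Schwarz in each row, its final modulus is at most
\[
f^j_h=\sum_y\sqrt{\PP_0(y\mid h)\PP_j(y\mid h)}.
\]
Let $f^j$ be the sum of $\sqrt{\PP_0(h)\PP_j(h)}$ over the leaves. Telescoping over the internal nodes, and using $\sum_{h,i}\PP_j(h)\le T$, we get
\begin{align*}
1-f^j&=\sum_h\sqrt{\PP_0(h)\PP_j(h)}\,(1-f^j_h)\\
&\le2\sum_{h,i}\sqrt{\gamma\,\PP_j(h)\PP_0(h)\,\omega^j_{h,i}}
\le2\sqrt{\gamma T}\Big(\sum_{h,i}\PP_0(h)\,\omega^j_{h,i}\Big)^{1/2}.
\end{align*}
For some $j$ the last sum is at most $T/g$. The two leaf distributions are at total variation distance at least $1/3$, so $f^j\le\sqrt{8/9}<19/20$. Hence $2T\sqrt{\gamma/g}\ge1/20$.
\end{proof}

This argument does not capture small failure probabilities. For those we apply a degree bound to the \emph{minors} of $\Psi$, whose degree is controlled by the rank of the perturbation. Below, $\KL$ is the relative entropy in natural units.

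\begin{lemma}\label{lem:det}
Let $\PP_\zeta$ be the outcome distribution of a run with $k$ clean qubits and $t$ queries to $U_\zeta=I+(\zeta-1)\Lambda_1$. For $\zeta$ uniform on the unit circle,
\[
\E_\zeta\KL(\PP_1\,\|\,\PP_\zeta)\le3t\,2^k/g .
\]
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/10$ and $N\ge\epsilon^{-2}$. Suppose a $k$-clean procedure estimates $\norm{(I-U)/2}_{S_2}$ within $\epsilon$, with probability at least $1-\delta$, for every unitary $U$. Then its query complexity is
\[
T=\Omega\left(\frac{2^{-k/2}}{\epsilon^2}+\left(\frac1\epsilon+\frac{2^{-k}}{\epsilon^2}\right)\log\frac1\delta\right).
\]
Hence the worst-case bound of Theorem \ref{thm:main} is optimal for every $k$ when $\delta$ is constant. It is optimal for every $\delta$ when $k=O(1)$ or $2^k\ge\epsilon^{-2}$.
\end{theorem}

\begin{proof}
Say that the procedure accepts if its output is at most $\epsilon$. It accepts $U=I$ with probability at least $1-\delta$, and any input with $s>2\epsilon$ with probability at most $\delta$.

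Let $g$ be the largest power of two not exceeding $1/(9\epsilon^2)$. For $U=I+(\zeta-1)\Lambda_j$ with $\operatorname{Re}\zeta\le0$, we have $s=|\zeta-1|/(2\sqrt g)\ge3\epsilon/\sqrt2>2\epsilon$. Taking $\zeta=-1$, Lemma \ref{lem:hybrid} gives $T=\Omega(2^{-k/2}\epsilon^{-2})$.

By Lemma \ref{lem:det} and the chain rule, the relative entropy between the leaf distributions for $I$ and $U_\zeta$ has mean at most $3T2^k/g$. On the half circle $\operatorname{Re}\zeta\le0$, data processing shows that it is at least
\[
(1-2\delta)\ln\frac{1-\delta}\delta=\Omega(\log(1/\delta)).
\]
So $T=\Omega(2^{-k}\epsilon^{-2}\log(1/\delta))$.

The remaining term is the known bound for phase estimation \cite{MdW}, and we include a proof for completeness. For $U=e^{i\varphi}I$ we have $s=|\sin(\varphi/2)|$, and the acceptance probability is a trigonometric polynomial of degree at most $2T$. Its even part is $f(\cos(\varphi/2))$ for a polynomial $f$ of degree at most $4T$. We have $f(1)\ge1-\delta$, and $|f(x)|\le\delta$ for $|x|\le\sqrt{1-9\epsilon^2}$. The extremal growth of Chebyshev polynomials gives
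\[
\frac{1-\delta}\delta\le\left(\frac{1+3\epsilon}{1-3\epsilon}\right)^{2T}.
\]
Hence $T=\Omega(\epsilon^{-1}\log(1/\delta))$.
\end{proof}

\section{Applications to Traces, Higher Norms and Circuit Learning}\label{sec:app}

The dependence on $s$ in \eqref{eq:new} gives a faster estimator for the standard problem of the one clean qubit model.

\begin{corollary}\label{cor:trace}
A $k$-clean procedure estimates $\Tr(U)/N$ for a unitary $U$ within $\epsilon$, with probability at least $1-\delta$, using $O((\epsilon^{-1}+2^{-k}\epsilon^{-2})\log(1/\delta))$ queries.
\end{corollary}

\begin{proof}
For $\omega\in\{1,-i\}$, the operation $(3I+\omega U)/4$ has $s\ge1/2$ and $s^2=(5+3\operatorname{Re}(\omega\tau(U)))/8$. Estimate both norms within $\epsilon/8$, each with failure probability $\delta/2$. For $s\ge1/2$, the middle term of \eqref{eq:new} is at most a constant times the geometric mean of the other two. As before, abort if the budget would be exceeded.
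\end{proof}

So $\log_2(1/\epsilon)$ clean qubits give Heisenberg scaling for traces. By Theorem \ref{thm:lower}, norms need twice as many, up to an additive constant. The trade-off also extends to all even Schatten indices.

\begin{corollary}
Fix an integer $q\ge1$, and let $K\ge2$, $\epsilon\le1/10$ and $N\ge\epsilon^{-2q}$. In the worst case over mixed quantum operations, the bounded-error $k$-clean query complexity of estimating $\norm{\tilde U}_{S_{2q}}$ within $\epsilon$ is $\Theta(\epsilon^{-q}+2^{-k/2}\epsilon^{-2q})$.
\end{corollary}

\begin{proof}
The alternating product $\tilde U\tilde U^\dagger\tilde U\cdots$ with $q$ factors is a mixed quantum operation with $K^q$ terms, each costing $q$ queries. Its normalized Schatten 2-norm is $\norm{\tilde U}_{S_{2q}}^q$. Estimate this within $\epsilon^q$ and use $|x^{1/q}-y^{1/q}|\le|x-y|^{1/q}$. For the lower bound, note that $\norm{\Lambda_j}_{S_{2q}}=g^{-1/(2q)}$. Apply Lemma \ref{lem:hybrid} with $g$ the largest power of two not exceeding $(3\epsilon)^{-2q}$.
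\end{proof}

Finally, consider certifying a learned circuit $U_1$ against a target $U_2$. In \cite{CMBR}, the two are called \emph{$(\epsilon,\delta)$-similar} if $|\bra\psi U_1^\dagger U_2\ket\psi|^2\ge1-\epsilon$ with probability at least $1-\delta$ over a Haar-random state $\ket\psi$. The certificate of \cite[Theorem 4]{CMBR}, at confidence $1-\hat\delta$, needs $\Omega(\epsilon^{-4}\delta^{-2}\log(1/\hat\delta))$ samples even when $U_1=U_2$.

\begin{corollary}
There is a $k$-clean test with query complexity
\[
O\left(\left(\frac1{\sqrt{\epsilon\delta}}+\frac{2^{-k/2}}{\epsilon\delta}\right)\log\frac1{\hat\delta}\right)
\]
that accepts if $\norm{U_1-U_2}_{S_2}\le\frac12\sqrt{\epsilon\delta}$ and rejects if $U_1,U_2$ are not $(\epsilon,\delta)$-similar, in each case with probability at least $1-\hat\delta$.
\end{corollary}

\begin{proof}
We have $1-|\bra\psi U_1^\dagger U_2\ket\psi|^2\le\norm{(U_1-U_2)\ket\psi}^2$, and the right side has mean $\norm{U_1-U_2}_{S_2}^2$. By Markov's inequality, $\norm{U_1-U_2}_{S_2}\le\sqrt{\epsilon\delta}$ implies similarity. Apply Theorem \ref{thm:main} to $(U_1-U_2)/2$ to estimate $\norm{U_1-U_2}_{S_2}$ within $\frac14\sqrt{\epsilon\delta}$. Accept if the estimate is at most $\frac34\sqrt{\epsilon\delta}$.
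\end{proof}

\section{Concluding Remarks}

We have determined the bounded-error query complexity of the normalized Schatten 2-norm for every number of clean qubits. Every two additional clean qubits halve the cost, up to an overall constant, until it reaches the Heisenberg limit. The limit is reached at a number of clean qubits that depends only on the precision.

Three questions remain open. For intermediate $k$ and very small $\delta$, our upper and lower bounds can differ by a factor of up to $\log(1/\delta)$. Our lower bounds concern the worst case over $s$, so they do not show that \eqref{eq:new} is optimal at each $s$, or that Corollary \ref{cor:trace} is optimal for small $k$. They also require $N\ge\epsilon^{-2}$, and we have not determined the complexity for smaller systems.

\begin{thebibliography}{99}
\bibitem{Khatri} S. Khatri et al. Quantum-assisted quantum compiling. Quantum 3, 140 (2019).
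\bibitem{KL} E. Knill, R. Laflamme. Power of one bit of quantum information. Phys. Rev. Lett. 81, 5672 (1998).
\bibitem{SJ} P. W. Shor, S. P. Jordan. Estimating Jones polynomials is a complete problem for one clean qubit. arXiv:0707.2831.
\bibitem{CM} C. Cade, A. Montanaro. The quantum complexity of computing Schatten $p$-norms. arXiv:1706.09279.
\bibitem{CMBR} Y. Chen, H. Miyahara, L.-S. Bouchard, V. Roychowdhury. Quantum approximation of normalized Schatten norms and applications to learning. arXiv:2206.11506.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 53 (2002).
\bibitem{Low} R. A. Low. Learning and testing algorithms for the Clifford group. Phys. Rev. A 80, 052314 (2009).
\bibitem{Wang} Q. Wang. Optimal trace distance and fidelity estimations for pure quantum states. IEEE Trans. Inf. Theory 70, 8791 (2024).
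\bibitem{Shen} Y. Shen et al. Simple diagonal state designs with reconfigurable real-time circuits. arXiv:2401.04176.
\bibitem{SHH} T. Schuster, J. Haferkamp, H.-Y. Huang. Random unitaries in extremely low depth. arXiv:2407.07754.
\bibitem{ZS} Y. Zhang, C. Shao. Quantum space-depth tradeoffs for coherent block encodings. arXiv:2607.01843.
\bibitem{SB} R. D. Somma, S. Boixo. Parameter estimation with mixed-state quantum computation. arXiv:0708.1330.
\bibitem{JM} D. Jacobs, S. Mehraban. The space just above one clean qubit. arXiv:2410.08051.
\bibitem{BK} E. Biham, D. Kenigsberg. Grover's quantum search algorithm for an arbitrary initial mixed state. arXiv:quant-ph/0306183.
\bibitem{Girish} U. Girish. Fourier spectrum of noisy quantum algorithms. arXiv:2510.06385.
\bibitem{AGK} A. Ambainis, A. Gily\'en, M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803.
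\bibitem{CW} A. M. Childs, N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. Quantum Inf. Comput. 12, 901 (2012).
\bibitem{Fujii} K. Fujii et al. Impossibility of classically simulating one-clean-qubit model with multiplicative error. Phys. Rev. Lett. 120, 200502 (2018).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{GAW} A. Gily\'en, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA 2019.
\bibitem{OWY} K. Oshio, K. Wada, N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121.
\bibitem{Campbell} E. Campbell. Random compiler for fast Hamiltonian simulation. Phys. Rev. Lett. 123, 070503 (2019).
\bibitem{KLY} S. Kimmel, G. H. Low, T. J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. Phys. Rev. A 92, 062315 (2015).
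\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1510 (1997).
\bibitem{MdW} N. S. Mande, R. de Wolf. Tight bounds for quantum phase estimation and related problems. ESA 2023.
\end{thebibliography}

\appendix
\section{Theorem \ref{thm:lower} Supplement}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Put $\nu=td/g$, and let $\Psi_i$ be the isometry just before query $i$ when $\zeta=1$. The subspace
\[
\mathcal N=\bigcap_{i=1}^t\ker(\hat\Lambda_1\Psi_i)\subseteq\mathbb C^{d_0}
\]
has codimension $r\le\nu$. By induction on $i$, every query acts trivially on inputs from $\mathcal N$, for every $\zeta$. If $r=0$, there is nothing to prove.

Otherwise, let $\Phi_\zeta$ be the $d\times r$ matrix of the final isometry restricted to $\mathcal N^\perp$, in a fixed orthonormal basis. Let $\ell_y(\zeta)$ be the squared norm of its row $y$. Then $d_0\PP_\zeta(y)=c_y+\ell_y(\zeta)$, where $c_y\ge0$ does not depend on $\zeta$. The log-sum inequality gives
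\begin{equation}\label{eq:a1}
d_0\KL(\PP_1\,\|\,\PP_\zeta)\le\sum_y\ell_y(1)\ln\frac{\ell_y(1)}{\ell_y(\zeta)}.
\end{equation}
Here and below, terms of weight zero are omitted.

For a set $Y$ of $r$ rows, let $f_Y(\zeta)$ be the corresponding minor of $\Phi_\zeta$. These minors are the coordinates of the exterior product of the columns. On the $r$th exterior power, a query is diagonal in a basis independent of $\zeta$. Its eigenvalues are among $1,\zeta,\dots,\zeta^{d/g}$, or among their inverses for an inverse query. So $f_Y$ is a power of $\zeta$ times a polynomial of degree at most $\nu$. For each root $w$ of that polynomial, Jensen's formula gives
\[
\E_\zeta\ln|\zeta-w|=\ln\max\{1,|w|\}\ge\ln|1-w|-\ln2 .
\]
Hadamard's inequality gives $|f_Y(\zeta)|^2\le\prod_{y\in Y}\ell_y(\zeta)$. Whenever $f_Y(1)\ne0$, it follows that
\begin{equation}\label{eq:a2}
\sum_{y\in Y}\E_\zeta\ln\ell_y(\zeta)\ge\ln|f_Y(1)|^2-2\nu\ln2 .
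\end{equation}

By the Cauchy--Binet formula, $\pi(Y)=|f_Y(1)|^2$ is a probability distribution. The same formula with row $y$ deleted gives $\sum_{Y\not\ni y}\pi(Y)=1-\ell_y(1)$. So $y\in Y$ with probability $\ell_y(1)$, and averaging \eqref{eq:a2} over $\pi$ yields
\begin{equation}\label{eq:a3}
\sum_y\ell_y(1)\,\E_\zeta\ln\ell_y(\zeta)\ge\sum_Y\pi(Y)\ln\pi(Y)-2\nu\ln2 .
\end{equation}
Concavity of the logarithm and $\sum_y\ell_y(1)=r$ give
\begin{align}
\sum_y\ell_y(1)\ln\ell_y(1)-\sum_Y\pi(Y)\ln\pi(Y)
&=\sum_Y\pi(Y)\ln\frac{\prod_{y\in Y}\ell_y(1)}{\pi(Y)}\notag\\
&\le\ln\sum_Y\prod_{y\in Y}\ell_y(1)\le\ln\frac{r^r}{r!}\le r.\label{eq:a4}
\end{align}
Combining \eqref{eq:a1}, \eqref{eq:a3} and \eqref{eq:a4},
\[
\E_\zeta\KL(\PP_1\,\|\,\PP_\zeta)\le\frac{r+2\nu\ln2}{d_0}\le\frac{3\nu}{d_0}=\frac{3t\,2^k}g.\qedhere
\]
\end{proof}

\end{document}
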